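\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hr}{h_{\mathrm{r}}}
\newcommand{\pt}[1]{(\underline{\textit{Part #1}})}

\begin{document}

\title{Optimal Power Allocation for a Renewable Energy Source over a Markov Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sinha and Chaporkar showed that, under i.i.d.\ fading and recharge, the optimal power of a transmitter with a finite battery is non-decreasing in the stored energy and in the channel gain. The first property is known to survive channel memory. We determine when the second does. For any Markov channel with bounded mean gain and any battery size, we give an explicit necessary and sufficient condition for monotonicity to hold for all discount factors, all slot weights and all Markov-modulated recharges that are non-decreasing in the gain. The condition defines a critical battery size, which for finite-state channels is infinite only in the i.i.d.\ case. It remains necessary without weights and with independent i.i.d.\ recharge if the channel is finite and totally positive, and either it has two states or the battery is not too small. For Gauss--Markov Rayleigh fading with continuous energy, no weights and channel-independent recharge, we prove a reversal: above an explicit gain the optimal power is non-increasing in the gain, whatever the battery size.
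\end{abstract}

\section{Introduction}\label{SI}

\IEEEPARstart{A}{} transmitter that lives on harvested energy must decide in every slot how much of its battery to spend. A natural rule is to spend more when the channel is better. Sinha and Chaporkar \cite{sinha} justified this rule for a finite battery and discounted throughput. Their main theorem says that if the channel gains and the recharges are independent i.i.d.\ sequences, then the optimal power is non-decreasing in both the battery level and the gain.

Physical fading has memory, and memory creates a conflict. A good channel raises the value of energy spent now. It also predicts good channels later, which raises the value of energy saved. The second effect is absent under i.i.d.\ fading, and the proof in \cite{sinha} depends on its absence.

We keep the Markov Decision Process (MDP) formulation of \cite{sinha}, let the gain be a Markov chain with bounded mean, and find which effect wins. Our contributions are the following.
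\begin{enumerate}
\item \emph{An exact criterion} (Theorem \ref{T1}). Let $B$ be the battery size and $h'$ the next gain. With continuous energy, the optimal power is non-decreasing in the gain for all systems if and only if
\[
\Big(\frac1h+B\Big)\,\E\big[h'\,\one\{h'\le t\}\mid h\big]\quad\text{is non-increasing in $h$ for every $t$.}
\]
Here ``all systems'' means all discount factors, all slot weights and all Markov-modulated recharges that are non-decreasing in the gain. The theorem also covers integer energy, and it contains the theorem of \cite{sinha}.
\item \emph{Sharpness in the original recharge model} (Theorem \ref{T2}). Take a finite totally positive channel that has two states, or whose smallest gain is at least $1/(B-1)$ with $B>1$. Then the criterion is necessary even without weights and with independent i.i.d.\ recharge. In the same recharge model, the only finite stochastically monotone channels that give monotonicity for every battery size are the i.i.d.\ ones.
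\item \emph{A reversal under Rayleigh fading} (Theorem \ref{T3}). Take continuous energy and Gauss--Markov Rayleigh fading with gain correlation $\rho\in(0,1)$ and mean gain $\bar h$. At battery level $\xi>0$, a gain $h^+$ receives at least as much power as a gain $h^-<h^+$ in all systems exactly when $\rho\,\xi\,h^-h^+\le(1-\rho)\bar h$. At high gains the order is reversed in \emph{every} system that has no weights and channel-independent recharge.
\end{enumerate}

The closest extensions of \cite{sinha} concern the battery level. Ho and Zhang \cite{ho} proved concavity of the value and monotonicity of the power in the battery level, for Markov channels and recharges over a finite horizon. Mao, Cheung and Wong \cite{mao} have an infinite horizon counterpart. Sayedana and Mahajan \cite{sayedana} showed that this monotonicity can fail once a data queue is added. The recent near-optimal policies of Wu et al.\ \cite{wu} are designed for i.i.d.\ fading. For a data queue without a battery, Ding, Sadeghi and Kennedy \cite{ding} gave a sufficient condition for the rate to be monotone in a Markov channel state. The conflict between a present price and the forecast it carries is also familiar in commodity storage. Secomandi \cite{secomandi} obtained price-monotone trading targets under conditions on the price process, and Berling and Mart\'inez-de-Alb\'eniz \cite{berling} found base-stock levels that first rise and then fall with the price. We know of no earlier exact criterion or reversal theorem for the power of a rechargeable transmitter. Our tools come from convex analysis \cite{rockafellar}, total positivity \cite{karlin} and consumption theory \cite{ck,carroll}.

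Section \ref{SF} sets up the model. Section \ref{SR} proves bounds on the marginal value of energy, then the main theorem and the reversal, and ends with some generalizations. Section \ref{VD} works out numerical examples, and Section \ref{SC} lists what remains open.

\section{Formalism}\label{SF}

\subsection{System definition}

Let $h_n$ be the channel gain in slot $n\ge0$ divided by the noise power, so that energy $P$ yields the rate $\log(1+h_nP)$. The process $\{h_n\}$ is a Markov chain with kernel $Q$ on a Borel set $\mathcal H\subseteq(0,\infty)$. A prime on a state variable denotes its next value, and $Qf(h)=\E[f(h')\mid h]$. We assume throughout that the mean gain is bounded:
\[
\sup_n\E[h_n\mid h_0=h]<\infty\qquad\text{for every }h\in\mathcal H .
\]
When $\mathcal H$ is finite we list it as $e_1<\dots<e_N$.

The energy source is driven by an \emph{environment} $\{z_n\}$, a Markov chain on a Borel space that is independent of the channel. The battery has size $B>0$. The transmitter observes the battery level $\xi_n$ together with $h_n$ and $z_n$, and spends $P_n\in[0,\xi_n]$. Then
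\[
\xi_{n+1}=\min(\xi_n-P_n+X_n,\ B),\qquad X_n=x(z_{n+1},h_n,h_{n+1}).
\]
The Borel function $x\ge0$ is non-decreasing in its last two arguments. It may ignore them, as for solar power, and the recharge is then called \emph{channel-independent}. It may also grow with them, as for radio-frequency charging. The aim is to maximize
\[
\E\sum_{n\ge0}\lambda^n\,w(z_n)\log(1+h_nP_n),
\]
where $\lambda\in(0,1)$ and the \emph{weight} $w$ is a bounded positive Borel function.

For given $Q$ and $B$, a \emph{system} is a choice of $\lambda$, the environment, $x$ and $w$. It is \emph{unweighted} if $w\equiv1$. It is \emph{classical} if it is unweighted, the environment is i.i.d.\ and the recharge is channel-independent. In the \emph{continuous version} of the model, energies are real numbers. In the \emph{integer version}, $B$, $\xi_n$, $P_n$ and $X_n$ are integers. The theorem of \cite{sinha} concerns classical systems in the integer version with a finite i.i.d.\ channel. Our statements hold in both versions unless one is named.

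\subsection{Markov Decision Process formulation}

To handle both versions together, define the marginal reward for real $p\ge0$ by
\[
a(h,p)=\frac1{1/h+p}\ \ \text{(continuous)},\qquad
a(h,p)=\log\Big(1+\frac1{1/h+\lfloor p\rfloor}\Big)\ \ \text{(integer)} .
\]
Put $r(h,P)=\int_0^Pa(h,p)\,dp$, which equals $\log(1+hP)$ at every admissible $P$. The first and the last marginal rewards obtained by spending $\xi>0$ are
\[
\psi(h)=a(h,0),\qquad \varphi_\xi(h)=a(h,\xi-),
\]
where $\xi-$ denotes a left limit. The function $a$ is positive, at most $h$, strictly increasing in $h$, and non-increasing and right-continuous in $p$. The functions $1/u$ and $\log(1+1/u)=\int_0^1(u+v)^{-1}dv$ are log-convex in $u$. Hence, for $h^-<h^+$,
\begin{equation}\label{ER}
\frac{a(h^+,p)}{a(h^-,p)}\quad\text{is non-increasing in }p .
\end{equation}

Value iteration starts from $G_0=0$ and sets, for $\xi,s\in[0,B]$,
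\begin{align}
J_k(\xi,h,z)&=\max_{0\le P\le\xi}\big\{w(z)r(h,P)+G_k(\xi-P,h,z)\big\},\label{EJ}\\
G_{k+1}(s,h,z)&=\lambda\,\E\big[J_k(\min(s+X,B),h',z')\mid h,z\big].\label{EG}
\end{align}
The reward in slot $n$ lies between $0$ and $Bh_n\sup w$, so the expected discounted tails vanish uniformly over policies. By standard theory \cite{bs}, the iterates increase to finite limits $J^\star,G^\star$ that satisfy (\ref{EJ}) and (\ref{EG}), and any measurable maximizer in the limiting equation is an optimal policy. We write $\mu^\star(\xi,h,z)$ for the smallest maximizer. In the continuous version it is the only one.

Allowing real $P$ in (\ref{EJ}) does not change the integer version. Suppose $G_k$ is non-decreasing, concave and affine between consecutive integers. Then so is $J_k$, whose slopes are those of $wr$ and $G_k$ merged in decreasing order, and so is $G_{k+1}$. The limits inherit these properties. For integer $\xi$ the maximand is therefore affine between integers, and its smallest maximizer is an integer.

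\section{Results}\label{SR}

The channel enters our results through the truncated means
\[
M(h,t)=\E\big[\psi(h')\,\one\{h'\le t\}\mid h\big],\quad t\in(0,\infty],\qquad M(h)=M(h,\infty).
\]
For $h^-<h^+$ let $\kappa(h^-,h^+)$ be the least constant $\kappa$ such that $M(h^+,t)\le\kappa M(h^-,t)$ for all $t$. We set $\kappa=\infty$ if there is none. We use three classes of channels.
\begin{itemize}
\item $Q$ is \emph{mean reverting} if $\kappa(h^-,h^+)\le\psi(h^+)/\psi(h^-)$ for all $h^-<h^+$.
\item $Q$ is \emph{stochastically monotone} if $Qf$ is non-decreasing whenever $f\ge0$ is.
\item $Q$ is \emph{totally positive} of order two (TP2) if it has a density $q$, with respect to some fixed measure, such that $q(h^-,y)q(h^+,\tilde y)\ge q(h^-,\tilde y)q(h^+,y)$ for $h^-<h^+$ and $y<\tilde y$.
\end{itemize}
Examples of TP2 channels are positively correlated two-state chains, and birth--death chains whose holding probabilities are at least $1/2$.

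\subsection{Preliminary Results}

Let $m_k$ and $D_k$ be the right derivatives of $J_k$ and $G_k$ in the energy variable. We set both to zero when that variable is at least $B$, and define $m^\star,D^\star$ in the same way. The first lemma collects standard facts on concave programs; compare \cite{sinha,ho,rockafellar}.

\begin{Lemma}[Marginal Value of Energy]\label{L1}
The functions $J_k,G_k,J^\star,G^\star$ are non-decreasing, concave and Lipschitz in energy. Moreover:
\begin{enumerate}
\item For $0\le\xi<B$ and $s\ge0$,
\begin{align}
m_k(\xi,h,z)&=\min_{0\le p\le\xi}\max\big\{w(z)a(h,p),\ D_k(\xi-p,h,z)\big\},\label{Em}\\
D_{k+1}(s,h,z)&=\lambda\,\E\big[m_k(s+X,h',z')\mid h,z\big].\label{ED}
\end{align}
The same equations link $m^\star$ and $D^\star$.
\item For $0\le p<\xi\le B$,
\begin{equation}\label{EF}
\mu^\star(\xi,h,z)>p\iff w(z)a(h,p)>D^\star\big((\xi-p)-,h,z\big).
\end{equation}
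Also, $\mu^\star(\xi,h,z)=\xi$ if $w(z)\varphi_\xi(h)>D^\star(0,h,z)$, and $\mu^\star(\xi,h,z)<\xi$ if $w(z)\varphi_\xi(h)<D^\star(0,h,z)$.
\end{enumerate}
\end{Lemma}

\begin{IEEEproof}
\pt{1} We use induction on $k$. Both (\ref{EJ}) and (\ref{EG}) preserve the class of non-decreasing concave functions. Suppress $h$ and $z$, let $P$ be a maximizer in (\ref{EJ}), and put $s=\xi-P$ and $\nu=\max\{wa(P),D_k(s)\}$. Optimality and concavity give $wa(P-)\ge\nu$ if $P>0$, and $D_k(s-)\ge\nu$ if $s>0$. So $wa(p)\ge\nu$ for $p<P$ and $D_k(\xi-p)\ge\nu$ for $p>P$. The minimum in (\ref{Em}) therefore equals $\nu$.

The same inequalities show that $\nu$ is a supergradient of $wr$ at $P$ and of $G_k$ at $s$. Hence $J_k(\xi+\epsilon)\le J_k(\xi)+\nu\epsilon$. Giving the extra energy $\epsilon$ to the term with the larger right derivative shows $m_k(\xi)\ge\nu$. This proves (\ref{Em}). Equation (\ref{ED}) follows by monotone convergence of difference quotients.

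The two equations bound $m_k$ and $D_k$ by $(\sup w)\sum_n\lambda^n\E[h_n\mid h_0=h]$, uniformly in $k$. So the limits are Lipschitz too, and the same argument applies to them.

\pt{2} The maximand is concave in $P$. Its right derivative at $p$ is $wa(p)-D^\star((\xi-p)-)$, and its left derivative at $\xi$ is $w\varphi_\xi-D^\star(0)$. The claims follow.
\end{IEEEproof}

We shall pass to the limit in the following way. For fixed $(h,z)$, concavity gives $D_k(s,h,z)\to D^\star(s,h,z)$ for all but countably many $s$. Suppose that $D_k(s,h,z)\le\Phi(D_k(s,\tilde h,z))$ for all $k$ and $s$, with $\Phi$ continuous. Then $D^\star$ satisfies this inequality off a countable set. By one-sided continuity it does so for all $s$, and so do its left limits.

\begin{Lemma}[Comparison of Channel States]\label{L2}
Let $h^-<h^+$ and $\kappa=\kappa(h^-,h^+)$.
\begin{enumerate}
\item If $\kappa<\infty$, $f\ge0$ and $f/\psi$ is non-increasing, then $Qf(h^+)\le\kappa\,Qf(h^-)$.
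\item $\kappa\ge1$, with equality if and only if $Q(h^-,\cdot)=Q(h^+,\cdot)$.
\item If $Q$ is TP2, then $\kappa=M(h^+)/M(h^-)$ and $Q$ is stochastically monotone.
\end{enumerate}
\end{Lemma}

\begin{IEEEproof}
\pt{1} Write $f=\int_0^\infty\psi\,\one\{f/\psi>v\}\,dv$. Each non-empty set $\{f/\psi>v\}$ has the form $\mathcal H\cap(0,t]$ or is an increasing union of such sets. Apply the definition of $\kappa$ and integrate over $v$.

\pt{2} Part 1 with $f=1$ gives $\kappa\ge1$. Equal transition laws give $\kappa=1$. Conversely, let $\kappa=1$. Part 1 with $f(h)=\one\{h\le t\}$ shows that $\psi(h')$ is stochastically at least as large from $h^+$ as from $h^-$. Its mean is no larger, because $M(h^+)\le M(h^-)$. So the two laws of $\psi(h')$ coincide. As $\psi$ is strictly increasing, so do the two laws of $h'$.

\pt{3} Multiply the TP2 inequality by $\psi(y)\psi(\tilde y)$ and integrate over $y\le t<\tilde y$. This gives
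\[
M(h^-,t)\,[M(h^+)-M(h^+,t)]\ \ge\ M(h^+,t)\,[M(h^-)-M(h^-,t)] .
\]
Thus $M(h^+,t)\le M(h^-,t)M(h^+)/M(h^-)$, with equality at $t=\infty$. The same computation with $1$ in place of $\psi$ gives stochastic monotonicity.
\end{IEEEproof}

The next lemma bounds the effect of the present gain on the whole future by a one-step quantity.

\begin{Lemma}[Growth of the Value of Saved Energy]\label{L3}
Let $Q$ be mean reverting. In every system, $m_k/\psi$ and $D_k/\psi$ are non-increasing in $h$, and
\begin{equation}\label{EK}
D^\star(s,h^+,z)\le\kappa(h^-,h^+)\,D^\star(s,h^-,z)\qquad\text{for all $s$, $z$ and }h^-<h^+ .
\end{equation}
\end{Lemma}

\begin{IEEEproof}
We prove (\ref{EK}) for each $D_k$ by induction. It holds for $D_0=0$. Suppose it holds for $D_k$. By mean reversion, $D_k/\psi$ is non-increasing in $h$. By (\ref{ER}), so is $a(h,p)/\psi(h)$ for each $p$. Dividing (\ref{Em}) by $\psi(h)$ shows that $m_k/\psi$ is non-increasing in $h$. It is also non-increasing in the energy variable on $[0,\infty)$.

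Fix $s$ and $z'$, and put $f(y)=m_k(s+x(z',h^-,y),y,z')$. Since $x$ is non-decreasing in its last two arguments, $f/\psi$ is non-increasing and
\[
m_k(s+x(z',h^+,y),y,z')\le f(y).
\]
Lemma \ref{L2} gives $Qf(h^+)\le\kappa\,Qf(h^-)$. Average over $z'$, which is independent of the channel, and use (\ref{ED}). This gives (\ref{EK}) for $D_{k+1}$. Finally pass to the limit.
\end{IEEEproof}

\begin{Lemma}[Memoryless Test System]\label{L4}
Let $\mathcal H$ be finite and $0<\beta<\lambda<1$. Suppose that $\beta M(h,t)\le\psi(h)$ for all $h$, for some $t\in(0,\infty]$. Take the unweighted system with i.i.d.\ $z_n\in\{0,1\}$ and $\Prob\{z_n=0\}=\beta/\lambda$, in which $X=0$ if $z'=0$ and $h'\le t$, and $X=B$ otherwise. Then $D^\star(0,h,z)=\beta M(h,t)$. For $t=\infty$ this system is classical.
\end{Lemma}

\begin{IEEEproof}
The function $d(h)=D^\star(0,h,z)$ does not depend on $z$. By Lemma \ref{L1} it solves
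\[
d(h)=\beta\,\E\big[\one\{h'\le t\}\max\{\psi(h'),d(h')\}\mid h\big].
\]
The right side is a contraction in the maximum norm, and $\beta M(\cdot,t)$ is a fixed point.
\end{IEEEproof}

\subsection{Main Structural Result}

We say that $\mu^\star$ is \emph{monotone in the gain} if $\mu^\star(\xi,h,z)$ is non-decreasing in $h$ for all $\xi$ and $z$. Part 1 below is essentially known \cite{sinha,ho,mao} and is included for completeness.

\begin{theorem}[Exact Condition for a Monotonic Optimal Policy]\label{T1}
Fix the channel $Q$ and the battery size $B$.
\begin{enumerate}
\item In every system, $\mu^\star$ is non-decreasing in $\xi$.
\item Let $Q$ be mean reverting, let $\xi\in(0,B]$ be a battery level and let $h^-<h^+$. Then $\mu^\star(\xi,h^-,z)\le\mu^\star(\xi,h^+,z)$ for every system and every $z$ if and only if
\begin{equation}\label{EP}
\kappa(h^-,h^+)\le\frac{\varphi_\xi(h^+)}{\varphi_\xi(h^-)} .
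\end{equation}
\item For arbitrary $Q$, the policy $\mu^\star$ is monotone in the gain for every system if and only if
\begin{equation}\label{EC}
\frac{M(h,t)}{\varphi_B(h)}\quad\text{is non-increasing in $h$ for every }t\in(0,\infty].
\end{equation}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
\pt{1} The quantity $D^\star((\xi-p)-,h,z)$ is non-increasing in $\xi$. By (\ref{EF}), the statement $\mu^\star>p$ therefore persists when $\xi$ increases.

\pt{2} Write $\kappa=\kappa(h^-,h^+)$, and suppose that $p=\mu^\star(\xi,h^+,z)<\mu^\star(\xi,h^-,z)$. By (\ref{EF}) and Lemma \ref{L3},
\[
w(z)a(h^+,p)\le D^\star\big((\xi-p)-,h^+,z\big)\le\kappa D^\star\big((\xi-p)-,h^-,z\big)<\kappa\,w(z)a(h^-,p).
\]
Since $p<\xi$, property (\ref{ER}) gives $\varphi_\xi(h^+)/\varphi_\xi(h^-)<\kappa$. So (\ref{EP}) is sufficient.

Now suppose (\ref{EP}) fails. This half of the proof does not use mean reversion. There is a $t$ with $M(h^+,t)/\varphi_\xi(h^+)>M(h^-,t)/\varphi_\xi(h^-)$. Choose $\beta>0$ such that
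\begin{equation}\label{EB}
\beta M(h^-,t)<\varphi_\xi(h^-),\qquad\beta M(h^+,t)>\varphi_\xi(h^+).
\end{equation}
Take any $\lambda$, let the environment alternate between $0$ and $1$, and set
\[
w(0)=1,\qquad w(1)=\beta/\lambda,\qquad x(0,h,h')=B,\qquad x(1,h,h')=B\,\one\{h'>t\}.
\]
After a slot with $z=1$ the battery is refilled, so $D^\star(\cdot,h,1)=0$. Lemma \ref{L1} then gives $m^\star(0,h,1)=w(1)\psi(h)$ and $D^\star(0,h,0)=\beta M(h,t)$. By (\ref{EB}) and Part 2 of Lemma \ref{L1},
\[
\mu^\star(\xi,h^+,0)<\xi=\mu^\star(\xi,h^-,0).
\]
If $M(h^+,t)>\varphi_\xi(h^+)$, we can choose $\beta<1$ and $\lambda=\beta$, and this system is then unweighted.

\pt{3} Condition (\ref{EC}) says that (\ref{EP}) holds at $\xi=B$ for all pairs. If it fails, the system just constructed is a counterexample. If it holds, then (\ref{ER}) gives, for $0<\xi\le B$,
\[
\kappa(h^-,h^+)\le\frac{\varphi_B(h^+)}{\varphi_B(h^-)}\le\frac{\varphi_\xi(h^+)}{\varphi_\xi(h^-)}\le\frac{\psi(h^+)}{\psi(h^-)} .
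\]
Thus $Q$ is mean reverting and Part 2 applies at every positive level. At $\xi=0$ the power is zero.
\end{IEEEproof}

For an i.i.d.\ channel $M(h,t)$ does not depend on $h$, while $\varphi_B$ increases. So (\ref{EC}) holds for every $B$, and we recover the theorem of \cite{sinha}. In general, (\ref{ER}) shows that (\ref{EC}) becomes more restrictive as $B$ grows. It therefore defines a critical battery size.

\begin{corollary}[Critical Battery Size]\label{C1}
Consider the continuous version with a mean reverting channel.
\begin{enumerate}
\item The policy $\mu^\star$ is monotone in the gain for every system if and only if
\[
B\le B^\star=\inf_{h^-<h^+}\frac{1/h^--\kappa(h^-,h^+)/h^+}{\kappa(h^-,h^+)-1},
\]
where the fraction is read as $\infty$ when $\kappa=1$.
\item For every $B$ and every system, the received SNR $h\,\mu^\star(\xi,h,z)$ is non-decreasing in $h$.
\end{enumerate}
\end{corollary}

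\begin{IEEEproof}
\pt{1} Solve $\kappa\le(1/h^-+B)/(1/h^++B)$ for $B$.

\pt{2} Let $P^\pm=\mu^\star(\xi,h^\pm,z)$. Only the case $P^+<P^-$ needs an argument. Optimality, concavity and Lemma \ref{L3} give
\[
w(z)a(h^+,P^+)\le D^\star(\xi-P^-,h^+,z)\le\kappa D^\star(\xi-P^-,h^-,z)\le\kappa\,w(z)a(h^-,P^-).
\]
Since $\kappa\le h^+/h^-$, this yields $1+h^+P^+\ge1+h^-P^-$.
\end{IEEEproof}

The counterexample in Theorem \ref{T1} uses weights and a periodic, channel-dependent recharge. We now show that for a wide class of channels none of these is needed.

\begin{theorem}[Sharpness with Memoryless Recharge]\label{T2}
Let $\mathcal H=\{e_1<\dots<e_N\}$ with $N\ge2$.
\begin{enumerate}
\item Let $Q$ be TP2. Assume that $N=2$ or that $\varphi_B(e_N)\le\psi(e_1)$; the latter holds whenever $(B-1)e_1\ge1$. Then $\mu^\star$ is monotone in the gain for every classical system if and only if $M(h)/\varphi_B(h)$ is non-increasing in $h$. This condition is equivalent to (\ref{EC}).
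\item Let $Q$ be any kernel whose rows are not all equal. For every sufficiently large $B$ there is an unweighted system with i.i.d.\ environment in which $\mu^\star$ is not monotone in the gain. If $Q$ is stochastically monotone, the system can be taken classical.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
\pt{1} Put $R=M/\varphi_B$. By Part 3 of Lemma \ref{L2}, $R$ is non-increasing exactly when (\ref{EC}) holds. Sufficiency follows from Theorem \ref{T1}.

Suppose $R$ is not non-increasing. We first note that $\varphi_B<\psi$. The only other possibility is the integer version with $B=1$, where $\varphi_B=\psi$. In that case the hypothesis forces $N=2$, and $R(e_1)\ge1\ge R(e_2)$ gives a contradiction.

Call a state \emph{rising} if some lower state has a smaller value of $R$. Let $h^+$ maximize $R$ among the rising states, and take $h^-<h^+$ with $R(h^-)<R(h^+)$. Choose $\beta$ with $R(h^-)<1/\beta<R(h^+)$, so close to $1/R(h^+)$ that $\beta R(h^+)\varphi_B\le\psi$ on $\mathcal H$. Then (\ref{EB}) holds with $\xi=B$ and $t=\infty$, and $\beta M(h)\le\psi(h)$ at every rising state.

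Under either hypothesis $\varphi_B(h^-)\le\psi(e_1)$. Also, $M$ is non-decreasing by stochastic monotonicity. Hence
\[
\beta M(e_1)\le\beta M(h^-)<\varphi_B(h^-)\le\psi(e_1)\le M(e_1).
\]
In particular $\beta<1$. If $h$ is not rising, then $R(h)\le R(e_1)$, and (\ref{ER}) gives
\[
\beta M(h)\le\beta M(e_1)\frac{\varphi_B(h)}{\varphi_B(e_1)}\le\beta M(e_1)\frac{\psi(h)}{\psi(e_1)}\le\psi(h).
\]
Lemma \ref{L4} now provides a classical system with $D^\star(0,h,z)=\beta M(h)$. By (\ref{EB}) and Lemma \ref{L1}, a full battery is emptied at $h^-$ but not at $h^+$.

\pt{2} By Part 2 of Lemma \ref{L2} there are $h^-<h^+$ and $t$ with $M(h^+,t)>M(h^-,t)$. If $Q$ is stochastically monotone we can take $t=\infty$, because distinct stochastically ordered laws give $\psi(h')$ distinct means. Fix $\epsilon>0$ with $(1+\epsilon)M(h^-,t)<M(h^+,t)$, and put
\[
\beta=(1+\epsilon)\,\varphi_B(h^+)/M(h^+,t).
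\]
As $B\to\infty$ we have $\beta\to0$ and $\varphi_B(h^+)/\varphi_B(h^-)\to1$. So for large $B$, Lemma \ref{L4} applies and (\ref{EB}) holds with $\xi=B$. We conclude as in Part 1.
\end{IEEEproof}

\subsection{Reversal under Gauss--Markov Rayleigh Fading}

So far, monotonicity has failed in systems built for the purpose. For the standard model of correlated Rayleigh fading we now prove a reversal that holds for every channel-independent recharge in the absence of weights. This subsection uses the continuous version.

Let $h_n=|c_n|^2$ with $c_{n+1}=\sqrt\rho\,c_n+\sigma v_n$. Here the $v_n$ are i.i.d.\ standard complex Gaussians, $0<\rho<1$ and $\sigma^2=(1-\rho)\bar h$. Dividing all gains by $\sigma^2$ and multiplying all energies by $\sigma^2$ leaves the problem unchanged. In the two lemmas and in the proofs we therefore take $\sigma=1$. Given $h$, the next gain has the non-central chi-square density
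\[
q(h,y)=\sum_{j\ge0}\pi_j\,g_j(y),\qquad \pi_j=\frac{e^{-u}u^j}{j!},\quad u=\rho h,\qquad g_j(y)=\frac{e^{-y}y^j}{j!} .
\]
Its mean is $M(h)=u+1$ and its variance is $2u+1$. The kernels $(h,j)\mapsto\pi_j$ and $(j,y)\mapsto g_j(y)$ are TP2, so $q$ is TP2 by the Cauchy--Binet formula \cite{karlin}. By Lemma \ref{L2},
\begin{equation}\label{EGM}
\kappa(h^-,h^+)=\frac{\rho h^++1}{\rho h^-+1}\le\frac{h^+}{h^-},
\end{equation}
so the channel is mean reverting. Define
\[
\theta=\frac1{(1-\lambda)(1-\rho)},\qquad\Theta=\frac{10\,\theta}\rho,\qquad A=\frac\Theta{1-\lambda}.
\]
We work with the \emph{water levels} $L_k=1/m_k$ and $\Omega_k=1/D_k$, where $1/0=\infty$, and we suppress $z$. In an unweighted system, (\ref{Em}) reads
\begin{equation}\label{EL}
L_k(\xi,h)=\max_{0\le p\le\xi}\min\big\{1/h+p,\ \Omega_k(\xi-p,h)\big\},\qquad\xi<B .
\end{equation}
Part 3 of the next lemma is a form of the familiar lower bound on the marginal propensity to consume \cite{carroll}.

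\begin{Lemma}[Bounds on the Water Level]\label{L5}
In an unweighted system with channel-independent recharge, the following hold for every $k$.
\begin{enumerate}
\item As functions of $h$, both $m_k$ and $D_k$ are non-decreasing and locally Lipschitz. Each is either positive everywhere or identically zero.
\item $D_k(s,h)\le\lambda h$ for $h\ge\theta$.
\item $\Omega_k(s+\lambda\delta,h)\ge\Omega_k(s,h)+(1-\lambda)\delta$ for $s,\delta\ge0$.
\item $L_k(\xi,h^-)\ge L_k(\xi,h^+)+(1-\lambda)(1/h^--1/h^+)$ for $\xi<B$ and $\theta\le h^-<h^+$.
\end{enumerate}
\end{Lemma}

\begin{IEEEproof}
\pt{1} Monotonicity follows by induction from (\ref{Em}), (\ref{ED}) and stochastic monotonicity. The other claims follow because $m_k/h$ and $D_k/h$ are non-increasing, by Lemma \ref{L3}.

\pt{2} Let $C=\lambda/(1-\lambda)$. If $D_k\le\lambda\rho h+C$, then $m_k\le h+C$, and so $D_{k+1}\le\lambda(\rho h+1+C)=\lambda\rho h+C$. This bound therefore holds for all $k$. It is at most $\lambda h$ when $h\ge\theta$.

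\pt{3} The claim is trivial for $\Omega_0=\infty$. Assume it for $k$. Replacing a maximizer $p$ in (\ref{EL}) by $p+(1-\lambda)\delta$ gives
\[
L_k(\xi+\delta,h)\ge L_k(\xi,h)+(1-\lambda)\delta ,
\]
and this is trivial when $\xi+\delta\ge B$. Equivalently, $m_k(\xi+\delta,h)\le T(m_k(\xi,h))$, where $T(v)=v/(1+(1-\lambda)\delta v)$. The function $T$ is concave, so (\ref{ED}) and Jensen's inequality give
\[
\lambda\Omega_{k+1}(s+\delta,h)\ge\lambda\Omega_{k+1}(s,h)+(1-\lambda)\delta .
\]
Replace $\delta$ by $\lambda\delta$ and divide by $\lambda$.

\pt{4} Let $\delta=1/h^--1/h^+$, and let $p$ attain the maximum in (\ref{EL}) at $h^+$. If $p\ge\lambda\delta$, use $p-\lambda\delta$ at $h^-$. The first entry of the minimum rises by $(1-\lambda)\delta$. By Parts 1 and 3, the second rises by at least as much.

If $p<\lambda\delta$, then $L_k(\xi,h^+)\le1/h^++\lambda\delta$. Using the power $0$ at $h^-$, together with Part 2, gives $L_k(\xi,h^-)\ge1/h^-=1/h^++\delta$.
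\end{IEEEproof}

For a marginal value $f(h)$, the quantity $h^2\dot f/f^2$ is the slope of the water level $1/f$ against the noise level $1/h$. Here a dot denotes differentiation in the gain. The power falls with the gain when this slope exceeds one. The next lemma shows that one step of the channel improves a lower bound on the slope. Carrying a differential inequality through the Bellman equation in this way is in the spirit of Carroll and Kimball \cite{ck}, who did so in the wealth variable.

\begin{Lemma}[Amplification by the Channel]\label{L6}
Let $f\ge0$ be non-decreasing on $(0,\infty)$ with $f(y)/y$ non-increasing. Suppose that
\begin{equation}\label{EH}
f(y)^2\le(y^2+Ay)\,\dot f(y)\qquad\text{for almost every }y>\theta .
\end{equation}
Then $F=\lambda Qf$ satisfies $F(h)^2\le(\rho h^2+Ah)\,\dot F(h)$ for all $h\ge\Theta$.
\end{Lemma}

\begin{IEEEproof}
The function $f$ is locally Lipschitz, bounded near $0$ and of at most linear growth. So we may differentiate the series for $F$ term by term and integrate by parts. Since $\dot g_{j+1}=g_j-g_{j+1}$,
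\[
\dot F(h)=\lambda\rho\sum_j\pi_j\int_0^\infty f\,(g_{j+1}-g_j)\,dy=\lambda\rho\sum_j\pi_j\int_0^\infty\dot f\,g_{j+1}\,dy .
\]
Let $\eta=\Prob\{h'>\theta\mid h\}$. As $f$ is non-decreasing, $\eta\,Qf(h)\le\E[f(h')\one\{h'>\theta\}\mid h]$. Using $g_j=(j+1)g_{j+1}/y$ and (\ref{EH}), we get
\[
\frac{\eta F(h)}\lambda\le\sum_j\pi_j\int_\theta^\infty(j+1)\frac{f}{y}\,g_{j+1}\,dy
\le\sum_j\pi_j\int_0^\infty(j+1)\sqrt{1+A/y}\,\sqrt{\dot f}\;g_{j+1}\,dy .
\]
Apply the Cauchy--Schwarz inequality, noting that $\int g_{j+1}\,dy=1$ and $\int y^{-1}g_{j+1}\,dy=1/(j+1)$. This gives
\[
\frac{\eta^2F^2}{\lambda^2}\le\sum_j\pi_j\big[(j+1)^2+A(j+1)\big]\cdot\frac{\dot F}{\lambda\rho}
=\big[u^2+3u+1+A(u+1)\big]\frac{\dot F}{\lambda\rho} .
\]
For $h\ge\Theta$ we have $u\ge10\theta\ge10/(1-\lambda)$. The last bracket is then at most $(1+4/u)(u^2+Au)$, so
\[
F^2\le\frac{\lambda(1+4/u)}{\eta^2}\,(\rho h^2+Ah)\,\dot F .
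\]
By Chebyshev's inequality,
\[
1-\eta\le\frac{2u+1}{(u+1-\theta)^2}\le\frac{2(u+1)}{0.81\,(u+1)^2}\le\frac3u .
\]
Hence $\eta^2\ge1-6/u\ge\lambda+4/u\ge\lambda(1+4/u)$, which completes the proof.
\end{IEEEproof}

\begin{theorem}[Reversal of the Optimal Policy]\label{T3}
Consider the continuous version with Gauss--Markov Rayleigh fading, $0<\rho<1$, and any battery size $B$.
\begin{enumerate}
\item Let $\xi\in(0,B]$ and $h^-<h^+$. Then $\mu^\star(\xi,h^-,z)\le\mu^\star(\xi,h^+,z)$ for every system and every $z$ if and only if
\[
\rho\,\xi\,h^-h^+\le(1-\rho)\bar h .
\]
If this fails and $\xi\bar h\ge1$, there is an unweighted counterexample whose recharge alternates between $0$ and $B$.
\item In every unweighted system with channel-independent recharge, and for all $\xi$ and $z$, the power $\mu^\star(\xi,h,z)$ is \textbf{non-increasing} in $h$ on $[\hr,\infty)$, where
\[
\hr=\frac{10\,\bar h}{\rho(1-\rho)(1-\lambda)^2} .
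\]
\item In every classical system with $\Prob\{X=0\}>0$, a strict decrease occurs. For all sufficiently large $h^-$ and all $h^+>h^-$, there is an interval of levels $\xi$ on which $\mu^\star(\xi,h^+,z)<\mu^\star(\xi,h^-,z)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
All three statements are invariant under the rescaling above. So let $\sigma=1$, which gives $\bar h=1/(1-\rho)$ and $\hr=A/(1-\rho)$.

\pt{1} By (\ref{EGM}), condition (\ref{EP}) says that
\[
\frac{M(h)}{\varphi_\xi(h)}=\rho+\xi+\frac1h+\rho\xi h
\]
is no larger at $h^+$ than at $h^-$. This is equivalent to $\rho\xi h^-h^+\le1$. If $\xi\bar h\ge1$, the displayed expression exceeds $1$. The counterexample in Theorem \ref{T1} can then be taken unweighted, with $t=\infty$.

\pt{2} We show by induction that, for all $s$ and $z$,
\begin{equation}\label{EI}
D_k(s,h)^2\le(\rho h^2+Ah)\,\dot D_k(s,h)\qquad\text{for }h\ge\Theta .
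\end{equation}
This holds for $D_0=0$. Assume it for $k$. Integration gives
\begin{equation}\label{EO}
\Omega_k(s,h^-)\ge\Omega_k(s,h^+)+\int_{h^-}^{h^+}\frac{dy}{\rho y^2+Ay}\qquad\text{for }\Theta\le h^-<h^+,
\end{equation}
which is trivially true when $D_k(s,\cdot)\equiv0$. We claim that, for $\xi<B$,
\begin{equation}\label{EW}
L_k(\xi,h^-)\ge L_k(\xi,h^+)+\int_{h^-}^{h^+}\frac{dy}{y^2+Ay}\qquad\text{for }\theta\le h^-<h^+ .
\end{equation}
By additivity it suffices to treat two cases.

\textbf{Case 1}: $h^+\le\Theta$. Here $A/y\ge1/(1-\lambda)$, so the integral in (\ref{EW}) is at most $(1-\lambda)(1/h^--1/h^+)$. Part 4 of Lemma \ref{L5} gives the claim.

\textbf{Case 2}: $h^-\ge\Theta$. Fix $p$ in (\ref{EL}) and move from $h^+$ to $h^-$. The first entry rises by $\int_{h^-}^{h^+}y^{-2}dy$. The second rises by at least the integral in (\ref{EO}). Both amounts are at least the integral in (\ref{EW}), which proves the claim.

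Differentiating (\ref{EW}) shows that $m_k(\xi,\cdot,z)$ satisfies (\ref{EH}) for $\xi<B$. For $\xi\ge B$ it is zero and satisfies (\ref{EH}) trivially. Since the recharge is channel-independent,
\[
D_{k+1}(s,\cdot,z)=\lambda Qf,\qquad\text{where}\quad f(y)=\E\big[m_k(s+X,y,z')\mid z\big].
\]
This $f$ is non-decreasing and $f(y)/y$ is non-increasing. For $\theta\le y_1<y_2$, Fubini's theorem and Jensen's inequality give
\[
f(y_2)-f(y_1)\ge\int_{y_1}^{y_2}\frac{\E[m_k(s+X,y,z')^2\mid z]}{y^2+Ay}\,dy\ge\int_{y_1}^{y_2}\frac{f(y)^2}{y^2+Ay}\,dy .
\]
So $f$ satisfies (\ref{EH}), and Lemma \ref{L6} yields (\ref{EI}) for $k+1$.

Thus (\ref{EO}) holds for all $k$. Writing $\Delta$ for its integral, it has the form $D_k(s,h^-)\le\Phi(D_k(s,h^+))$ with $\Phi(v)=v/(1+\Delta v)$. It therefore holds for $\Omega^\star=1/D^\star$ and for its left limits. If $\hr\le h^-<h^+$, then $\rho y^2+Ay<y^2$ for $y>h^-$, and so
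\begin{equation}\label{ES}
\Delta>1/h^--1/h^+ .
\end{equation}
Suppose that $p=\mu^\star(\xi,h^-)<\mu^\star(\xi,h^+)$ for such a pair. By (\ref{EF}),
\[
1/h^-+p\ \ge\ \Omega^\star\big((\xi-p)-,h^-\big)\ \ge\ \Omega^\star\big((\xi-p)-,h^+\big)+\Delta\ >\ 1/h^++p+\Delta .
\]
This contradicts (\ref{ES}).

\pt{3} Since $m^\star(0,h)\ge h$, we have $D^\star(0,h)\ge\lambda\,\Prob\{X=0\}(\rho h+1)$. Hence $U(h)=\Omega^\star(0,h)-1/h$ is finite, and $U(h)<B$ for large $h$. On $[\hr,\infty)$ the function $U$ is positive by Part 2 of Lemma \ref{L5}, and it is strictly decreasing by (\ref{EO}) and (\ref{ES}), all taken in the limit. For large $h^-$ and $U(h^+)<\xi<U(h^-)$, Part 2 of Lemma \ref{L1} gives $\mu^\star(\xi,h^+)<\xi=\mu^\star(\xi,h^-)$.
\end{IEEEproof}

By Corollary \ref{C1}, the received SNR, and hence the rate, is still non-decreasing in the gain throughout the reversal range.

\subsection{Possible Generalizations}

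\begin{enumerate}
\item \emph{Other rewards.} The proof of Theorem \ref{T1} uses only (\ref{ER}) and the properties of $a$ listed just before it. So the theorem also holds for $a(h,p)=h(1+hp)^{-\alpha}$ with $0\le\alpha\le1$. For the linear reward ($\alpha=0$), condition (\ref{EC}) is mean reversion itself and does not involve $B$. The dependence on the battery size is thus caused by the curvature of the rate.
\item \emph{Finite horizon.} Lemma \ref{L3} and inequality (\ref{EO}) were proved for every iterate. The sufficiency statements of Theorem \ref{T1} and Part 2 of Theorem \ref{T3} therefore hold in every slot of a finite horizon problem.
\item \emph{Average throughput.} In the integer version with finitely many channel and environment states, there are finitely many stationary deterministic policies. One of them equals $\mu^\star$ along a sequence $\lambda\uparrow1$, and such a policy maximizes the long-run average reward \cite{put}. Under (\ref{EC}) it is non-decreasing in both $\xi$ and $h$.
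\end{enumerate}

\section{Numerical Results}\label{VD}

The numbers below are evaluations of the formulas above. We borrow from \cite{sinha} the noise power $10$ and the fade coefficients $5$ and $15$, so that $\mathcal H=\{0.5,1.5\}$. Let the channel keep its state with probability $(1+\rho)/2$, where $0<\rho<1$. This chain is TP2 and mean reverting. By Theorem \ref{T2}, our criterion is exact for classical systems.

In the continuous version $\kappa=(2+\rho)/(2-\rho)$, and Corollary \ref{C1} gives
\[
B^\star=\frac{4(1-\rho)}{3\rho}.
\]
For example, $B^\star=12$ at $\rho=0.1$. For the battery size $50$ used in \cite{sinha}, monotonicity in every classical system requires $\rho\le2/77$.

For the integer version take $\rho=0.6$. Then $\psi\approx(0.405,\,0.916)$ and $M\approx(0.508,\,0.814)$, and the ratio $M(h)/\varphi_B(h)$ is as follows.
\begin{center}
\begin{tabular}{c|cc|c}
$B$ & $h=0.5$ & $h=1.5$ & monotone in every system\\\hline
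$1$ & $1.252$ & $0.889$ & yes\\
$2$ & $1.765$ & $1.732$ & yes\\
$3$ & $2.275$ & $2.556$ & no
\end{tabular}
\end{center}
To see the failure at $B=3$, let $\lambda=0.85$ and let the recharge be $0$ or $3$ with equal probability. Lemma \ref{L4} with $\beta=0.425$ gives $D^\star(0,\cdot)\approx(0.216,\,0.346)$, whereas $\varphi_3\approx(0.223,\,0.318)$. Since also $a(1.5,1)\approx0.470>0.346$, we obtain
\[
\mu^\star(3,\,0.5)=3,\qquad\mu^\star(3,\,1.5)=2 .
\]

For Rayleigh fading, Part 1 of Theorem \ref{T3} guarantees a non-decreasing power up to the gain $\sqrt{(1-\rho)\bar h/(\rho\xi)}$. No larger range works for all systems. This gain equals $\bar h$ when $\rho=0.5$ and $\xi\bar h=1$. It is only about $0.105\,\bar h$ when $\rho=0.9$ and $\xi\bar h=10$. The threshold $\hr$ of Part 2 is far larger, about $1778\,\bar h$ for $\rho=0.5$ and $\lambda=0.85$. It is uniform over batteries and channel-independent recharges, and we have not tried to optimize it.

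\section{Conclusion}\label{SC}

We have extended the monotonicity theorem of \cite{sinha} from i.i.d.\ channels to exactly those pairs of a Markov channel and a battery size for which it holds in every system of our class. The test involves only one step of the channel, so it can be run before a search is restricted to monotone policies. For Gauss--Markov Rayleigh fading with continuous energy, no weights and channel-independent recharge, the optimal power is non-increasing at high gains, while the optimal rate stays non-decreasing.

Two questions remain open. The first is the exact criterion for classical systems outside the hypotheses of Theorem \ref{T2}, for instance for negatively correlated channels. There we have shown only that (\ref{EC}) is sufficient. The second is the shape of the Rayleigh policy between the rising and the falling ranges of Theorem \ref{T3}.

\end{document}
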